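\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[scale=0.8]{geometry}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\rev}[2]{\underset{#2}{\overset{#1}{\rightleftharpoons}}}

\title{A dimension count and a maximum principle reveal the hidden integrator of Shinar--Feinberg systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A chemical species is ``absolute concentration robust'' (ACR) when all positive steady states assign it the same concentration. Shinar and Feinberg showed that this happens in every deficiency-one mass-action system with a positive steady state and two non-terminal complexes that differ only in that species. Cappelletti, Gupta and Khammash proved that such a system contains a linear constrained integrator. We give a short, self-contained proof of their theorem in its general form, where the two distinct non-terminal complexes are arbitrary and the steady state need only make the monomial of one of them non-zero. The integrator solves a linear system with one equation fewer than unknowns, and a maximum principle on the reaction graph shows that it is not trivial. No description of the kernel of the kinetic Laplacian is needed, and the deficiency enters only through its definition.
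\end{abstract}

\section{Introduction}

The rate constants of a biochemical model are seldom known, whereas its list of reactions often is. Theorems that draw dynamical conclusions from the list alone are therefore valuable, and so are proofs that show which features of the list are responsible.

One such conclusion is \emph{absolute concentration robustness}. Let the concentrations evolve by
\[
\frac{d}{dt}x(t)=f(x(t)).
\]
The $n$th species is ACR, with \emph{ACR value} $q$, if $c_n=q$ at every positive steady state $c$. Shinar and Feinberg \cite{SF} gave a structural criterion for this property in mass-action systems of deficiency one.

In Control Theory, robustness of this kind is explained by a quantity that accumulates the deviation from the set point. Xiao and Doyle \cite{XD} allowed the deviation to be weighted by a function of the state, which leads to the notion of a \emph{constrained integrator} (CI). Cappelletti, Gupta and Khammash \cite{CGK} then proved that every system meeting the criterion of \cite{SF} has a linear CI. In its general form, their main theorem reads as follows. \emph{If a mass-action system has deficiency one, $y_i$ and $y_j$ are distinct non-terminal complexes, and $c$ is a steady state with $c^{y_i}\neq0$, then some vector $\beta$ satisfies}
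\begin{equation}\label{eq:main}
\frac{d}{dt}\scal{\beta}{x(t)}=x(t)^{y_j}-\frac{c^{y_j}}{c^{y_i}}\,x(t)^{y_i}
\end{equation}
\emph{along every solution.} Integrators for other classes of networks are studied in \cite{AL,HGK}.

The shortest earlier arguments we know are that of \cite{CGK} and that of Karp, P\'erez Mill\'an, Dasgupta, Dickenstein and Gunawardena \cite[Section~2.4]{Karp}. The latter had already obtained the binomial in \eqref{eq:main} as a linear combination of the rate equations, when $c$ is positive. Both arguments start from the Feinberg--Horn theorem on the kernel of the kinetic Laplacian \cite{FH}. They then use a deficiency inequality to determine the kernel of a second matrix, and finally pass from that kernel to the row space by duality.

Here we solve for $\beta$ directly. We ask $\scal{\beta}{y}$ to be constant on the terminal complexes of each connected component, and harmonic at the non-terminal complexes other than $y_i$ and $y_j$. Deficiency one says exactly that these equations are one fewer than the unknowns. A look at the complexes where $\scal{\beta}{y}$ is largest and smallest then finishes the argument. The whole proof takes two paragraphs (Theorem~\ref{thm:existence_app} in the Supplementary Material) and cites nothing.

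Two of the ingredients are borrowed. The maximum principle is the classical uniqueness argument for the discrete Dirichlet problem \cite{DS}. The idea of producing invariants from vectors that annihilate the unwanted monomials appears in \cite[Section~2.2]{Karp}. What we add is the condition at the terminal complexes, which makes the count work and also serves as the boundary condition for the maximum principle.

For completeness, we also prove the results of \cite{CGK} that accompany the existence theorem: the characterization of the integrators, and the rejection of disturbances and added reactions that are orthogonal to an integrator. These brief arguments follow the ideas of \cite{CGK}. One clause of the characterization needs a correction when there is no steady state with $c^{y_i}\ne0$, as explained in Remark~\ref{rem:degenerate}. The existence theorem is not affected.

\section{Examples of ACR systems}

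\subsection{A small example}

In the mass-action system
\begin{equation}\label{eq:toy}
A+B\xrightarrow{\kappa_1}2B,\qquad B\xrightarrow{\kappa_2}A\rev{\kappa_3}{\kappa_4}C,
\end{equation}
we have
\[
\frac{d}{dt}\,\frac{x_B(t)}{\kappa_1}=x_B(t)\Big(x_A(t)-\frac{\kappa_2}{\kappa_1}\Big).
\]
Thus $A$ is ACR with value $\kappa_2/\kappa_1$, and $x_B/\kappa_1$ accumulates the weighted error. This function gives equal weights to $A$ and $C$, so the reactions between them do not affect it. The general construction imitates this feature.

\subsection{The EnvZ-OmpR system}

The osmoregulation model analyzed in \cite{SF,CGK} is
\begin{equation}\label{eq:envz}
\begin{gathered}
X_1\rev{\kappa_1}{\kappa_2}X_2\rev{\kappa_3}{\kappa_4}X_3\xrightarrow{\kappa_5}X_4,\\
X_4+X_5\rev{\kappa_6}{\kappa_7}X_6\xrightarrow{\kappa_8}X_2+X_7,\qquad
X_1+X_7\rev{\kappa_9}{\kappa_{10}}X_8\xrightarrow{\kappa_{11}}X_1+X_5.
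\end{gathered}
\end{equation}
Here $X_1,\dots,X_4$ are forms of EnvZ, $X_5$ is OmpR, $X_7$ is its phosphorylated form, and $X_6,X_8$ are intermediates. The concentrations of ADP and ATP are absorbed into $\kappa_2$ and $\kappa_3$. The species $X_7$ is ACR, but an integrator is no longer apparent. We find one by hand in Section~\ref{sec:calculate}.

\section{Terminology and known results}\label{sec:terminology}

A reaction network on $d$ species is a directed graph whose vertices are distinct vectors $y_1,\dots,y_m\in\ZZ^d_{\geq0}$. The vertices are called \emph{complexes} and the edges \emph{reactions}. A \emph{mass-action system} assigns a constant $\kappa_{kl}>0$ to each reaction $y_k\to y_l$. With $\kappa_{kl}=0$ for all other pairs, its vector field is
\[
f(x)=\sum_{k,l}\kappa_{kl}\,x^{y_k}(y_l-y_k),\qquad\text{where } x^y=\prod_{s=1}^d x_s^{y_s}\text{ and }0^0=1.
\]
A \emph{steady state} is a point $c\in\RR^d_{\geq0}$ with $f(c)=0$. When $x^{y_i}\neq0$, we write $x^{y_j-y_i}$ for $x^{y_j}/x^{y_i}$. The $n$th coordinate vector is $e_n$.

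The \emph{stoichiometric subspace} $\St$ is spanned by the \emph{reaction vectors} $y_l-y_k$, where $y_k\to y_l$. If the graph has $\ell$ connected components, with directions ignored, its \emph{deficiency} is
\[
\delta=m-\ell-\dim\St.
\]
We say that $y$ \emph{reaches} $y'$ if a directed path, possibly of length zero, leads from $y$ to $y'$. A complex is \emph{terminal} if every complex that it reaches also reaches it. We use two immediate consequences of this definition.
\begin{enumerate}[(G1)]
\item \emph{A reaction that starts at a terminal complex ends at a terminal complex.} Indeed, if $y$ is terminal and $y\to y'$, then anything reached by $y'$ reaches $y$, and hence $y'$.
\item \emph{Every complex reaches a terminal complex.} Among the complexes it reaches, take one that itself reaches the fewest.
\end{enumerate}

For comparison, we recall the tools behind the earlier proofs. There one writes $f(x)=YA(\kappa)\Lambda(x)$, where the columns of $Y$ are the complexes, $A(\kappa)$ is the Laplacian of the weighted graph, and $\Lambda_k(x)=x^{y_k}$. By \cite{FH}, the space $\ker A(\kappa)$ has a basis whose supports are the terminal strongly connected components, and $\dim\ker YA(\kappa)-\dim\ker A(\kappa)\leq\delta$. Neither fact is used below.

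\section{A linear constrained integrator}

\subsection{Control Theory background}

Given an output $z(t)$ and a set point $\overline z$, a CI is a function $\phi$ of the state such that
\[
\frac{d}{dt}\phi(x(t))=w(x(t))\big(z(t)-\overline z\big)
\]
for some weight $w$. We look for a linear one, $\phi(x)=\scal{\beta}{x}$. Its derivative along solutions is
\begin{equation}\label{eq:derivative}
\scal{\beta}{f(x)}=\sum_{k=1}^m a_k(\beta)\,x^{y_k},\qquad\text{where }\ a_k(\beta)=\sum_{l=1}^m\kappa_{kl}\scal{\beta}{y_l-y_k}.
\end{equation}
We want only two monomials to survive. For $i\neq j$, let
\[
\Gamma_{ij}=\big\{(\beta,\rho)\in\RR^d\times\RR\,:\,a_j(\beta)=1,\ a_i(\beta)=-\rho,\ a_k(\beta)=0\text{ for }k\neq i,j\big\},
\]
and let $\hat\Gamma_{ij}$ be its projection onto $\RR^d$. These are the sets $\Gamma_{ij}(\kappa)$ and $\hat\Gamma_{ij}(\kappa)$ of \cite{CGK}, since $a_k(\beta)$ is the $k$th entry of $A(\kappa)^\top Y^\top\beta$.

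\subsection{Existence and characterization}

Suppose that $\delta=1$ and that $y_i,y_j$ are non-terminal. The numbers $a_k(\beta)$ depend only on the orthogonal projection of $\beta$ onto $\St$, so there are $m-\ell-1$ effective unknowns. The $m-2$ equations $a_k(\beta)=0$, $k\neq i,j$, are too many for a count to produce a solution. We therefore replace the equations at the terminal complexes by a condition that implies them and takes $\ell$ fewer equations to write:
\begin{enumerate}[(I)]
\item $\scal{\beta}{y}=\scal{\beta}{y'}$ whenever $y$ and $y'$ are terminal complexes of the same connected component;
\item $a_k(\beta)=0$ for every non-terminal complex $y_k$ other than $y_i$ and $y_j$.
\end{enumerate}
In \eqref{eq:toy}, with $y_i=B$ and $y_j=A+B$, condition (I) says $\beta_A=\beta_C$ and condition (II) is void.

The next two results correspond to Theorems~4.1 and~4.2 of \cite{CGK}. Their general versions, which give \eqref{eq:main}, are proved in the Supplementary Material.

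\begin{theorem}\label{thm:existence}
Let a mass-action system satisfy the following:
\begin{enumerate}
\item its deficiency is one;
\item $y_i$ and $y_j$ are non-terminal complexes with $y_j-y_i=pe_n$, where $p\neq0$;
\item it has a positive steady state.
\end{enumerate}
Then $\hat\Gamma_{ij}\neq\emptyset$. More precisely, \textup{(I)--(II)} has a solution $\beta\notin\St^\perp$, and every such solution satisfies $a_j(\beta)\neq0$ and $\beta/a_j(\beta)\in\hat\Gamma_{ij}$.
\end{theorem}

\begin{theorem}\label{thm:characterization}
Let a mass-action system, of any deficiency, have a positive steady state and complexes with $y_j-y_i=pe_n$, $p\neq0$, and $\Gamma_{ij}\neq\emptyset$. Then all elements of $\Gamma_{ij}$ have the same last entry $\rho>0$, and the $n$th species is ACR with value $q=\rho^{1/p}$. The elements of $\hat\Gamma_{ij}$ are exactly the vectors $\beta$ for which every solution satisfies
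\[
\frac{d}{dt}\scal{\beta}{x(t)}=x(t)^{y_i}\big(x_n(t)^p-q^p\big).
\]
\end{theorem}

If $p<0$, the right-hand side is read as the polynomial $x^{y_j}-q^px^{y_i}$. Together, the two theorems also reprove the ACR criterion of \cite{SF}.

\section{Calculating the integrator and the ACR value}\label{sec:calculate}

Under the assumptions of Theorem~\ref{thm:existence}, any solution $\beta\notin\St^\perp$ of (I)--(II) gives the ACR value through
\[
q^p=-\frac{a_i(\beta)}{a_j(\beta)}.
\]
Take \eqref{eq:envz}, with $y_i=X_1$ and $y_j=X_1+X_7$. Each connected component has a single terminal complex, so (I) is void. The total amounts of EnvZ and of OmpR define two vectors of $\St^\perp$, which we use to arrange $\beta_2=\beta_7=0$. The equations (II) at $X_4+X_5$ and $X_6$ then give $\beta_6=\beta_4+\beta_5=0$. Choose $\beta_5=1$ and $\beta_4=-1$. The equations at $X_3$, $X_2$ and $X_8$ give, in turn,
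\[
\beta_3=-\frac{\kappa_5}{\kappa_4+\kappa_5},\qquad
\beta_1=\frac{\kappa_3\kappa_5}{\kappa_2(\kappa_4+\kappa_5)},\qquad
\beta_8=\beta_1+\frac{\kappa_{11}}{\kappa_{10}+\kappa_{11}}.
\]
Since $a_i(\beta)=-\kappa_1\beta_1$ and $a_j(\beta)=\kappa_9(\beta_8-\beta_1)$, the ACR value of $X_7$ is
\[
q=\frac{\kappa_1\kappa_3\kappa_5(\kappa_{10}+\kappa_{11})}{\kappa_2(\kappa_4+\kappa_5)\kappa_9\kappa_{11}}.
\]
This agrees with equation~(10) of \cite{CGK}, obtained there by computer algebra.

\section{Rejection of persistent disturbances}

\subsection{The result}

A disturbance orthogonal to $\beta$ does not change the derivative of $\scal{\beta}{x}$. This leads to Theorem~6.1 of \cite{CGK}, which we state next and prove in the Supplementary Material. A function \emph{oscillates} around $q$ if it takes both values above $q$ and values below $q$ at arbitrarily large times. Solutions are understood to be locally absolutely continuous.

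\begin{theorem}\label{thm:control}
In a mass-action system, let $y_j-y_i=pe_n$ with $p\neq0$, and let $(\beta,q^p)\in\Gamma_{ij}$ with $q>0$. Suppose that $\tilde x\colon\RR_{\geq0}\to\RR^d_{\geq0}$ solves
\begin{equation}\label{eq:perturbed}
\frac{d}{dt}\tilde x(t)=f(\tilde x(t))+u(\tilde x(t),t),\qquad\text{where }\scal{\beta}{u(x,t)}=0\text{ for all }x,t.
\end{equation}
Then one or more of the following occurs:
\begin{enumerate}[(a)]
\item $\liminf_{t\to\infty}\tilde x_s(t)=0$ or $\limsup_{t\to\infty}\tilde x_s(t)=\infty$ for some $s$;
\item $\tilde x_n$ oscillates around $q$, and $\beta$ is not a multiple of $e_n$;
\item $\int_T^\infty|\tilde x_n(t)-q|\,dt\to0$ as $T\to\infty$.
\end{enumerate}
\end{theorem}

For instance, the vector found in Section~\ref{sec:calculate} has $\beta_2=\beta_6=\beta_7=0$. The theorem therefore covers simultaneous disturbances of $X_2$, $X_6$ and $X_7$ in \eqref{eq:envz}.

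\subsection{Inclusion in larger systems}

By an \emph{enlargement} of a mass-action system we mean a system obtained by adding species and reactions. The added reactions may have arbitrary, possibly time-dependent, rates. Vectors of $\RR^d$ are extended by zeros on the new species. The following is Corollary~6.2 of \cite{CGK}.

\begin{corollary}\label{cor:extension}
In a mass-action system, let $y_j-y_i=pe_n$ with $p\neq0$, and let $(\beta,q^p)\in\Gamma_{ij}$ with $q>0$. If all the added reaction vectors of an enlargement are orthogonal to $\beta$, then $c_n=q$ at every positive steady state $c$ of the enlargement.
\end{corollary}

By (I), the integrator of Theorem~\ref{thm:existence} is automatically orthogonal to any reaction added between terminal complexes of the same connected component.

\section{Discussion}

Each hypothesis of the existence theorem has a visible role in the proof. Deficiency one allows us to omit the equations at two non-terminal complexes and be left with a non-zero solution. Positivity of the rate constants gives the maximum principle, which prevents both remaining coefficients from vanishing. The steady state prevents the coefficient of $x^{y_j}$ from vanishing alone.

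The maximum principle is the dual counterpart of the fact, used in \cite{Karp,CGK}, that vectors of $\ker A(\kappa)$ vanish on non-terminal complexes. Applying it directly to the integrator removes the need to find either kernel, to compare their dimensions, or to take an orthogonal complement.

\newpage
\begin{center}
{\bfseries\Large Supplementary Material}
\end{center}
\appendix
\numberwithin{equation}{section}

\section{General versions and proofs of the results}

The four results below correspond, in order, to Theorems~D.1--D.3 and Corollary~D.4 of \cite{CGK}. The complexes $y_i$ and $y_j$ may now differ in any number of entries, and steady states may lie on the boundary of the orthant.

\subsection{Existence and characterization of a linear CI}

\begin{theorem}\label{thm:existence_app}
Let a mass-action system satisfy the following:
\begin{enumerate}
\item its deficiency is one;
\item $y_i$ and $y_j$ are distinct non-terminal complexes;
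\item it has a steady state $c$ with $c^{y_i}\neq0$.
\end{enumerate}
Then $\hat\Gamma_{ij}\neq\emptyset$. More precisely, \textup{(I)--(II)} has a non-zero solution $\beta\in\St$, and every such solution satisfies $a_j(\beta)\neq0$ and $\beta/a_j(\beta)\in\hat\Gamma_{ij}$.
\end{theorem}

\begin{proof}
Let $r$ be the number of terminal complexes. By (G2), each of the $\ell$ connected components contains one, so (I) can be written as $r-\ell$ homogeneous linear equations. Condition (II) adds $m-r-2$ more. The total is $m-\ell-2=\dim\St-1$, so there is a non-zero solution $\beta\in\St$. Fix any such $\beta$. By (G1) and (I), $a_k(\beta)=0$ at the terminal complexes too. Hence \eqref{eq:derivative} becomes
\[
\scal{\beta}{f(x)}=a_i(\beta)\,x^{y_i}+a_j(\beta)\,x^{y_j},
\]
and it only remains to show that $a_j(\beta)\neq0$.

Suppose that $a_j(\beta)=0$. Setting $x=c$ gives $a_i(\beta)=0$, so
\[
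\sum_{l}\kappa_{kl}\scal{\beta}{y_l-y_k}=0\qquad\text{for every }k.
\]
If $y_k$ maximizes $\scal{\beta}{\cdot}$ on its connected component, no term of this sum is positive, so every term is zero. Thus each reaction from a maximizer leads to a maximizer, and by (G2) the maximum is attained at a terminal complex. Likewise, so is the minimum. By (I) the two are equal, so $\scal{\beta}{\cdot}$ is constant on each connected component. Then $\beta$ is orthogonal to every reaction vector, which is impossible for a non-zero vector of $\St$.
\end{proof}

Theorem~\ref{thm:existence} follows, because (I) and the numbers $a_k(\beta)$ are unchanged when $\beta$ is replaced by its orthogonal projection onto $\St$.

\begin{theorem}\label{thm:characterization_app}
Let $y_i$ and $y_j$ be distinct complexes of any mass-action system.
\begin{enumerate}
\item A pair $(\beta,\rho)$ belongs to $\Gamma_{ij}$ if and only if every solution satisfies
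\begin{equation}\label{eq:CI}
\frac{d}{dt}\scal{\beta}{x(t)}=x(t)^{y_j}-\rho\,x(t)^{y_i}.
\end{equation}
\item If $c$ is a steady state with $c^{y_i}\neq0$, then every element of $\Gamma_{ij}$ has last entry $\rho=c^{y_j-y_i}$. For this $\rho$, \eqref{eq:CI} holds along every solution if and only if $\beta\in\hat\Gamma_{ij}$.
\end{enumerate}
\end{theorem}

\begin{proof}
A solution starts at every point of the positive orthant. Hence \eqref{eq:CI} holds along every solution if and only if
\begin{equation}\label{eq:polynomial}
\scal{\beta}{f(x)}=x^{y_j}-\rho\,x^{y_i}
\end{equation}
as polynomials. Comparing coefficients with \eqref{eq:derivative} gives part~1. Setting $x=c$ in \eqref{eq:polynomial} determines $\rho$, and part~2 follows.
\end{proof}

The two theorems together prove \eqref{eq:main}. Theorem~\ref{thm:characterization} is the case of part~2 in which $c$ is positive and $c^{y_j-y_i}=c_n^p$.

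\begin{remark}\label{rem:degenerate}
In Theorems~4.2 and~D.2 of \cite{CGK}, the number $\rho$ is taken from an arbitrary element of $\Gamma_{ij}$, and \eqref{eq:CI} is said to be equivalent to $\beta\in\hat\Gamma_{ij}$ with no assumption on steady states. By part~1, this is true exactly when all elements of $\Gamma_{ij}$ have the same last entry. That can fail if there is no steady state with $c^{y_i}\neq0$. For $A+B\to A\to0$ with unit rate constants,
\[
\frac{d}{dt}(\rho x_A-x_B)=x_Ax_B-\rho x_A\qquad\text{for every }\rho\in\RR.
\]
Part~1 is the form of the characterization that holds in all cases. Under the assumptions of Theorem~\ref{thm:existence_app}, the two forms agree.
\end{remark}

\subsection{Rejection of persistent disturbances}

\begin{theorem}\label{thm:control_app}
In a mass-action system, let $(\beta,\rho)\in\Gamma_{ij}$, and let $\tilde x\colon\RR_{\geq0}\to\RR^d_{\geq0}$ solve \eqref{eq:perturbed}. Then one or more of the following occurs:
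\begin{enumerate}
\item $\limsup_{t\to\infty}\tilde x_s(t)=\infty$ for some $s$ with $\beta_s\neq0$;
\item $\liminf_{t\to\infty}\tilde x_s(t)=0$ for some $s$ with $(y_i)_s\neq0$;
\item $\tilde x(t)^{y_j-y_i}$ oscillates around $\rho$;
\item $\int_T^\infty|\tilde x(t)^{y_j-y_i}-\rho|\,dt\to0$ as $T\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that 1--3 fail. Then, from some time $T_0$ on, $\scal{\beta}{\tilde x(t)}$ is bounded, $\tilde x(t)^{y_i}\geq\varepsilon$ for some $\varepsilon>0$, and $E(t)=\tilde x(t)^{y_j-y_i}-\rho$ does not change sign. By \eqref{eq:perturbed} and \eqref{eq:polynomial}, for $T\geq T_0$,
\[
\varepsilon\int_{T_0}^T|E(t)|\,dt\leq\Big|\int_{T_0}^T\tilde x(t)^{y_i}E(t)\,dt\Big|=\big|\scal{\beta}{\tilde x(T)-\tilde x(T_0)}\big|.
\]
The right-hand side is bounded in $T$. So $|E|$ is integrable on $[T_0,\infty)$, which gives 4.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:control}]
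If (a) fails, then $\tilde x(t)$ eventually stays in a compact subset of $\RR^d_{>0}$, and alternative 3 or 4 above holds with $\rho=q^p$. The map $z\mapsto z^p$ is strictly monotone on $(0,\infty)$, with a locally Lipschitz inverse. Hence 4 implies (c), and 3 implies that $\tilde x_n$ oscillates around $q$.

In the latter case, suppose that $\beta=\beta_ne_n$. Then $\beta_n\neq0$, because $a_j(\beta)=1$. The polynomial $x^{y_j}-q^px^{y_i}$ vanishes on $x_n=q$, so it equals $g(x)(x_n-q)$ for a polynomial $g$. Therefore $z=\tilde x_n-q$ solves the linear equation $\dot z=\beta_n^{-1}g(\tilde x(t))\,z$ and cannot change sign. This contradiction gives (b).
\end{proof}

\subsection{Inclusion in larger systems}

\begin{corollary}
In a mass-action system, let $(\beta,\rho)\in\Gamma_{ij}$. If all the added reaction vectors of an enlargement are orthogonal to $\beta$, then $c^{y_j-y_i}=\rho$ at every steady state $c$ of the enlargement with $c^{y_i}\neq0$.
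\end{corollary}

\begin{proof}
The added reactions contribute nothing to the derivative of $\scal{\beta}{x}$, which is therefore still given by \eqref{eq:polynomial}. At $c$ this derivative is zero.
\end{proof}

Corollary~\ref{cor:extension} is the case in which $y_j-y_i=pe_n$ and $c$ is positive.

\end{document}
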